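# Online Regression over Convex Classes: an Efficient Forward Algorithm with Minimax Regret up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression with the square loss when the feature points are known beforehand and an adversary selects their order and their bounded labels. General methods for this problem are either inefficient or limited to slow rates. We extend the forward algorithm from linear models to any closed convex class containing zero, which may be asymmetric and unbounded. For every such class and every design, the regret is within a universal constant factor of the minimax regret, and the algorithm runs with polynomially many offline least-squares fits. For bounded classes, we obtain the same optimality, up to an additive constant, when the features are drawn from a distribution that the learner can sample. Consequences include an efficient algorithm for every achievable quasi-convex regret bound minimized at zero, and for online isotonic regression on every partial order.

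## 1 Introduction and preliminaries

The *forward algorithm* [2, 23] predicts at a new point by giving it the label 0, refitting, and reading off the fitted value. Ouhamma, Maillard and Perchet [15] showed that this step remains valuable when observations are random and unbounded, and that it removes boundedness assumptions from algorithms built on linear regression. We use it to answer a question that goes beyond linear models:

> If offline least squares over a convex class is tractable, is online regression with optimal regret over that class tractable too?

Optimal rates for general classes have been known for a decade, through non-constructive arguments [19] or exponentially large nets [10]. Efficient algorithms with these rates have been found one class at a time, and the question was left open even for monotone functions on a partial order [13]. We answer it positively when the features are known beforehand, and when they come from a known distribution.

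**Setup:** There are $T$ feature points, possibly with repetitions. We identify a function with its vector of values, so a class is a set $K\subset\mathbb R^T$. At round $t$, the adversary picks a new index $i_t$, the learner predicts $\hat y_{i_t}\in[-1,1]$, and the adversary reveals $y_{i_t}\in[-1,1]$. With $\|\cdot\|$ the Euclidean norm, the regret is
$$R_T=\|\hat y-y\|^2-\inf_{f\in K}\|f-y\|^2 .$$
Some advance knowledge of the features is necessary. Without it, the minimax regret is linear for monotone functions [12] and for unconstrained linear functions in the plane [8].

**Assumption 1.** $K$ is closed, convex, and contains $0$.

We access $K$ only through a *least-squares oracle*, which returns the Euclidean projection of a given vector on $K$.

Our benchmark $R^\star(K)$ is the infimum of the worst-case regret over all deterministic strategies, of any computational cost, that may also **choose each $i_t$ themselves** from the past labels. It is at most the minimax regret for any fixed order, and hence at most the minimax regret of the game above. This remains true if the latter allows randomization, since for a fixed order a prediction can be replaced by its mean.

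**The linear forward algorithm:** Given features $x_i\in\mathbb R^d$, it predicts $x_{i_t}^\top\theta$, where $\theta$ minimizes
$$\sum_{s<t}(y_{i_s}-x_{i_s}^\top\theta)^2+(0-x_{i_t}^\top\theta)^2+\lambda\|\theta\|^2. \tag{1}$$

**The convex forward algorithm [Algorithm 1]:** We keep the label 0 at the current point, and give random, unbounded labels to the points that have not yet been queried. Write $[u]_a$ for $u$ clipped to $[-a,a]$. Define a Huber loss, a penalty on large values, and an inverse temperature:
$$\rho(z)=\begin{cases}z^2,&|z|\le5,\\ 10|z|-25,&|z|>5,\end{cases}\qquad P(f)=\sum_{i=1}^T(|f_i|-6)_+^2,\qquad \eta=\frac1{150}.$$
For $y\in\mathbb R^T$, let
$$J(y,f)=\sum_{i=1}^T\rho(y_i-f_i)+P(f),\qquad \Phi(y)=\min_{f\in K}J(y,f),$$
and let $f(y)$ be a minimizer. At round $t$, put $I=\{i_1,\dots,i_{t-1}\}$. The vector $(y_I,0,z)$ has the true labels on $I$, the label 0 at $i_t$, and $z\in\mathbb R^{T-t}$ elsewhere.

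> **Algorithm 1: the convex forward algorithm**
>
> For $t=1,\dots,T$:
> 1. Observe $i_t$.
> 2. Let $\mu_t$ have density proportional to $z\mapsto\exp(-\eta\,\Phi(y_I,0,z))$.
> 3. Compute $m_t=\mathbb E_{z\sim\mu_t}\,[f_{i_t}(y_I,0,z)]_5$.
> 4. Predict $\hat y_{i_t}=[m_t]_1$ and observe $y_{i_t}$.

If $K\subset[-1,1]^T$, the penalty and both clippings are inactive.

This construction contains (1). Take a linear class, the square in place of $\rho$, the ridge penalty in place of $P$, and no clipping. Then $\mu_t$ is Gaussian and the fit is affine in $z$. The mean fit is therefore the fit at the value of $z$ that minimizes $\Phi$, where the future points drop out of the objective.

**Related work.** For linear classes with known features, sharp and efficient algorithms are given in [3, 11]. Qian, Rakhlin and Zhivotovskiy [17] build design-dependent priors for sparse linear and logistic models, and implement some of them by log-concave sampling. Random labels for future points were used by Cesa-Bianchi and Shamir [7] and by Rakhlin, Shamir and Sridharan [18]. Their labels are independent, whereas ours are correlated through the class.

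The distribution $\mu_t$ is a conditional of Shtarkov's normalized maximum likelihood [21]. The work closest to our analysis is that of Mourtada [14], who studies the logarithmic loss in the Gaussian location model. He characterizes its minimax regret by covering numbers and local Gaussian widths, and studies its behavior under dilations. We borrow both the division into balls and the use of dilations. We also use the information-theoretic packing argument of Yang and Barron [24], and the observation of Rakhlin and Sridharan [20] that regret bounds imply martingale inequalities.

**Paper outline and contributions:** Section 2 recalls the available bounds and explains why simpler extensions of (1) are insufficient. Section 3 shows that Algorithm 1 is efficient and optimal up to a constant for every class, and extends it to random features. Section 4 gives applications. The appendices contain the full proofs.

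## 2 Existing bounds and limitations

### 2.1 Regret bounds for general classes (existing results)

The efficient forecaster of [7] applies to bounded classes, and its guarantee is governed by their global Rademacher complexity. This is of order $\sqrt T$ already for constant functions, whose minimax regret is of order $\log T$.

Faster rates use the curvature of the loss. For classes with sequential entropy of order $\alpha^{-p}$ at scale $\alpha$, with $p<2$, Rakhlin and Sridharan [19] obtain $T^{p/(p+2)}$ up to logarithms. Gaillard and Gerchinovitz [10] give an explicit chaining algorithm under sup-norm entropy conditions. It has an efficient version for Hölder classes, but in general it enumerates nets.

For monotone functions on a chain, Kotłowski, Koolen and Malek [12] obtain $O(T^{1/3}\log^{2/3}T)$ by dynamic programming along the chain, and prove a lower bound $\Omega(T^{1/3})$. In [13] they study forward algorithms as candidates for general partial orders.

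### 2.2 Limitations of simpler forward rules

**Ignoring the future.** Let $K$ be the nondecreasing sequences in $[-1,1]^T$. Query the points from left to right, with all labels equal to $-1$. The sequence $(-1,\dots,-1,0)$ is fitted exactly, so the direct analogue of (1) always predicts 0. Its regret is $T$.

**Gaussian future labels.** Using the square instead of $\rho$ leads to the Gaussian Shtarkov integral, which at unit variance is $\mathbb E\exp\sup_{f\in K}(\langle\gamma,f\rangle-\|f\|^2/2)$ for a standard Gaussian vector $\gamma$. For the unit $\ell_1$ ball, its logarithm is at least $\mathbb E\|\gamma\|_\infty-1/2$, which grows like $\sqrt{\log T}$. Yet always predicting 0 has regret at most 2. The bounded derivative of $\rho$ removes this gap.

**Unbounded classes.** Without $P$, the Shtarkov integral is infinite whenever $K$ contains a line. The penalty uses the slack between the Huber and square losses, so it does not increase the comparator's loss on real labels.

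## 3 Regret bounds for every convex class

**Theorem 3.1 (Main result).** *Under Assumption 1, for every adaptive choice of order and labels, Algorithm 1 satisfies*
$$R_T\le C\,R^\star(K),$$
*where $C=6\cdot10^6$ in general and $C=1200$ if $K\subset[-1,1]^T$.*

*For $\varepsilon,\delta\in(0,1)$, a randomized implementation has regret at most $C R^\star(K)+\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(T,1/\varepsilon,\log(1/\delta))$ arithmetic operations and calls to the least-squares oracle.*

The algorithm needs no information about the complexity of $K$. We have not optimized the constants.

The theorem follows from Theorems 3.2–3.4 below. Let $q(z)=q_0e^{-\eta\rho(z)}$, with $q_0$ chosen to make $q$ a probability density on $\mathbb R$. The analysis goes through the quantity
$$W(K)=q_0^T\int_{\mathbb R^T}e^{-\eta\Phi(y)}\,dy .$$

### 3.1 The convex forward algorithm

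**Theorem 3.2.** *Under Assumption 1, Algorithm 1 satisfies $R_T\le150\log W(K)$.*

The proof is in Appendix A. Integrating out the future labels defines a potential. If the current label is $u$, this potential increases by some amount $F(u)$, and the forward step computes $m_t=-F'(0)/2$. We show that this single derivative gives a prediction whose loss is at most $F(u)$ for all $u\in[-1,1]$ simultaneously. As in the linear case, no bound on the fitted values is needed.

### 3.2 Tightness of the bound

**Theorem 3.3.** *Under Assumption 1, $\log W(K)\le4\cdot10^4\,R^\star(K)$. If $K\subset[-1,1]^T$, then $\log W(K)\le8R^\star(K)$.*

The proof is in Appendix B. We run an arbitrary low-regret strategy on two kinds of random labels. The first shows that few balls cover the class. The second shows that each ball contributes little to the integral.

**Remark 1 (Order of the queries).** Under Assumption 1, the minimax regret changes by at most a universal factor when the choice of order passes from the learner to the adversary.

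**Remark 2 (Other centers).** It suffices that the closed convex set $K$ contain some $c\in[-1/2,1/2]^T$. Run the algorithm on $\frac23(K-c)$ with labels $\frac23(y-c)$, then map back and clip the predictions. Restricting the original labels to $c+[-1/2,1/2]^T$ shows that $R^\star(2(K-c))\le4R^\star(K)$. Since $\frac23(K-c)\subset2(K-c)$, the regret is at most $9CR^\star(K)$.

### 3.3 Running time

**Theorem 3.4.** *Given any history, the prediction of Algorithm 1 can be computed within $\varepsilon/(4T)$, with probability at least $1-\delta/T$, using $\mathrm{poly}(T,1/\varepsilon,\log(1/\delta))$ operations and oracle calls.*

The reason is that $\Phi$ is convex, so $\mu_t$ is log-concave. Appendix C gives the details. The square loss is 4-Lipschitz on $[-1,1]$, so a union bound over rounds completes the proof of Theorem 3.1.

### 3.4 Random features

Now suppose the features are not given beforehand. At round $t$, the point $x_t$ is drawn independently of the past from a distribution $\nu$ that the learner can sample. The label $y_t\in[-1,1]$ remains adversarial and may depend on everything revealed so far.

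Let $\mathcal F$ be a convex class of measurable $[-1,1]$-valued functions containing 0. For measurability, assume that each member is a pointwise limit of a sequence from a fixed countable subclass. Let $R^\nu(\mathcal F)$ be the minimax expected regret in this game. For $x=(x_1,\dots,x_T)$, let $K(x)$ be the closure of $\{(f(x_1),\dots,f(x_T)):f\in\mathcal F\}$.

At round $t$, the learner completes the design with fresh points $x'_{t+1},\dots,x'_T\sim\nu$. It outputs the expectation, over this completion, of the prediction of Algorithm 1.

**Theorem 3.5 (Random features).** *For every such $\mathcal F$ and $\nu$, this strategy satisfies*
$$\mathbb E R_T\le1500\,R^\nu(\mathcal F)+600 .$$
*At an additional expected regret of $\varepsilon$, it can be implemented with $\mathrm{poly}(T,1/\varepsilon)$ operations, samples from $\nu$, and least-squares fits on the sets $K(x)$.*

The proof is in Appendix D. It requires a separate lower bound, because the adversary no longer sees the future features either.

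## 4 Applications: shape constraints and adaptive bounds

We state the guarantees for exact predictions. Theorem 3.4 turns each into an efficient one.

**Isotonic regression.** Given a partial order $\preceq$ on the points, let
$$K=\{f\in[-1,1]^T:\ f_i\le f_j\text{ whenever }i\preceq j\}.$$
Projection on $K$ is a convex quadratic program. Theorem 3.1 therefore answers the question about partial orders in [13], in the adversarial-order model of [12].

**Corollary 4.1.** *On every finite partial order, Algorithm 1 has regret at most 1200 times the minimax regret for that order, and has a polynomial-time randomized implementation.*

The same statement holds for bounded convex functions on any point set, for bounded Lipschitz functions on any finite metric space, and for bounded functions in a total-variation ball on any graph.

**Explicit rates.** Let $N(K,r)$ be the least number of Euclidean balls of radius $r$, centered in $K$, that cover $K$.

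**Corollary 4.2.** *If Assumption 1 holds and $K\subset[-1,1]^T$, then for a universal constant $C'$,*
$$R_T\le C'\inf_{r>0}\Big\{r^2+\log N(K,r)+\int_0^r\sqrt{\log N(K,s)}\,ds\Big\}.$$
*In particular, if $\log N(K,\alpha\sqrt T)=O(\alpha^{-p})$ with $0<p<2$, then $R_T=O(T^{p/(p+2)})$.*

*Proof.* Cover $K$ by $N(K,r)$ balls. By (5) in Appendix B, a ball $B$ with center $g$ contributes at most $\mathbb E\exp\sup_{f\in K\cap B}\langle\zeta,f-g\rangle$ to $W(K)$, where the $\zeta_i$ are independent, centered, and bounded by $1/15$.

Each $\zeta_i$ is dominated in convex order by $\sqrt{2/\pi}$ times a random sign, and hence by a standard Gaussian. Gaussian concentration bounds the contribution by $\exp(w+r^2/2)$, where $w$ is the Gaussian width of $K\cap B$. Dudley's inequality [5] and Theorem 3.2 give the first claim. For the second, take $r^2=T^{p/(p+2)}$. ∎

The fast rates of [10, 19] are thus efficiently attainable for all these classes, and only the empirical $\ell_2$ entropy is involved. For example, monotone sequences have $p=1$ [22, Theorem 2.7.5].

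**Bounds that depend on the comparator.** Foster, Rakhlin and Sridharan [9] give general, largely non-constructive conditions for such bounds to be achievable. For quasi-convex bounds in our setting, any proof of achievability now yields an algorithm.

**Corollary 4.3.** *Let $B:\mathbb R^T\to[1,\infty]$ be minimized at 0 and have closed convex sublevel sets. Suppose some strategy guarantees $\|\hat y-y\|^2\le\|f-y\|^2+B(f)$ for all $f$ and all labels. Then aggregating $O(\log(2T))$ copies of Algorithm 1, run on sublevel sets of $B$, guarantees the same inequality with $(2C+23)B(f)$.*

*Proof.* For each integer $0\le j\le\lceil\log_2T\rceil$ with $2^j\ge B(0)$, run Algorithm 1 on $K_j=\{B\le2^j\}$. By hypothesis, $R^\star(K_j)\le2^j$. Give this copy prior weight $2^{-j-2}$, and give the zero predictor weight $1/2$.

The square loss is $1/8$-exp-concave on $[-1,1]$. Exponential weights therefore loses at most $8\log(1/w)$ against an expert of weight $w$ [6, Section 3.3].

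If $B(f)\le T$, take $j=\lceil\log_2B(f)\rceil$. The regret against $f$ is at most $C2^j+8(j+2)\log2\le(2C+23)B(f)$. If $B(f)>T$, comparison with the zero predictor gives regret at most $T+8\log2\le7B(f)$. ∎

## 5 Conclusion

With known features, online regression over a convex class containing zero reduces in polynomial time to offline least squares, at the cost of a universal factor in the regret. For bounded classes, it is enough to be able to sample the features. In both cases the prediction is a forward fit, averaged over log-concave random labels for the future points.

The constants and the degree of the polynomial are large, so the result does not yet give a practical method. We do not know whether a factor $1+\varepsilon$ is attainable in polynomial time, or whether a similar reduction exists for the logarithmic loss.

## A Analysis of the convex forward algorithm (proof of Theorem 3.2)

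We use the following result here and in Appendix B.

**Theorem (Prékopa [16]).** *If $G(u,z)$ is jointly convex with values in $(-\infty,\infty]$, then $u\mapsto\int e^{-G(u,z)}dz$ is log-concave.*

**First step: properties of $\Phi$.** The minimum defining $\Phi$ is attained, since $K$ is closed and $P$ is coercive.

We have $z^2-\rho(z)=(|z|-5)_+^2$, and $|y_i-f_i|\ge|f_i|-1$ when $|y_i|\le1$. Hence
$$\Phi(y)\le\min_{f\in K}\|y-f\|^2\qquad\text{for }y\in[-1,1]^T. \tag{2}$$
Also $10|z|-25\le\rho(z)\le10|z|$ and $(|u|-6)_+^2-10|u|\ge-85$. Using $0\in K$ for the upper bound, we get
$$10\|y\|_1-110T\le\Phi(y)\le10\|y\|_1\qquad\text{for }y\in\mathbb R^T. \tag{3}$$
In particular, all integrals below are finite and positive. The bound $\rho(z)\le10|z|$ also gives $q_0\le1/30$.

Since $J$ is jointly convex, $\Phi$ is convex. Each $J(\cdot,f)$ is 10-Lipschitz for the $\ell_1$ norm, and $J(y,f)-\|y\|^2$ is concave in $y$. Both properties pass to the infimum $\Phi$.

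The differentiable function $J(\cdot,f(y))$ lies above the convex function $\Phi$ and touches it at $y$. So $\Phi$ is differentiable at $y$, and for any minimizer,
$$\partial_i\Phi(y)=2\,[y_i-f_i(y)]_5 . \tag{4}$$

**Second step: the potential.** For a set $I$ with real labels $y_I$, define
$$V(y_I)=-\frac1\eta\log\Big(q_0^{T-|I|}\int e^{-\eta\Phi(y_I,z)}dz\Big).$$
Then $V(\emptyset)=-150\log W(K)$, and $V(y)=\Phi(y)$ when all labels are given.

At round $t$, set $F(u)=V(y_I,u)-V(y_I)$, where $u$ is placed at $i_t$. This function has four properties:

1. $F$ is convex, by Prékopa's theorem.
2. $F(u)-u^2$ is concave. Indeed, $u^2-\Phi(y_I,u,z)$ is convex in $u$, so $\log\int e^{\eta(u^2-\Phi(y_I,u,z))}dz$ is convex by Hölder's inequality.
3. $F$ is 10-Lipschitz, because $\Phi$ is 10-Lipschitz in $u$.
4. $q_0\int e^{-\eta F(u)}du=1$, by Fubini's theorem.

Since $|\partial_{i_t}\Phi|\le10$, we may differentiate under the integral. By (4), $F'(0)=-2m_t$.

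**Third step: one round.**

**Lemma A.1 (Forward inequality).** *Let $F$ be differentiable and satisfy properties 1–4, and let $m=-F'(0)/2$. Then $(u-[m]_1)^2\le F(u)$ for all $u\in[-1,1]$.*

*Proof.* Property 3 gives $|m|\le5$. Define
$$D(u)=F(u)-\rho(u-m),\qquad \Delta(u)=D(0)-D(u).$$
For $u\ge0$, properties 2 and 3 give
$$F'(u)\le\min\{2(u-m),10\}=\rho'(u-m),$$
where the equality uses $u-m\ge-5$. Symmetrically, $F'(u)\ge\rho'(u-m)$ for $u\le0$. So $\Delta$ is nonnegative, nondecreasing on $[0,\infty)$, and nonincreasing on $(-\infty,0]$.

Let $Z$ have density $q$. Property 4 says that $\mathbb Ee^{-\eta D(m+Z)}=1$. Jensen's inequality gives $\mathbb ED(m+Z)\ge0$, that is,
$$D(0)\ge\mathbb E\Delta(m+Z)\ge0 .$$

*Case $|m|\le2$.* On $[-3,3]$ we have $\rho(u-m)=(u-m)^2$, so $\Delta$ is convex there by property 2. As $\Delta(0)=0$, this gives $\Delta(3)\ge3\Delta(1)$. Moreover,
$$\mathbb P(m+Z\ge3)\ge\mathbb P(Z\ge5)\ge\tfrac12-5q_0\ge\tfrac13 .$$
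Hence $D(0)\ge\Delta(3)/3\ge\Delta(1)$, and symmetrically $D(0)\ge\Delta(-1)$. By the monotonicity of $\Delta$, we get $D\ge0$ on $[-1,1]$. There, $F(u)\ge(u-m)^2\ge(u-[m]_1)^2$.

*Case $m>2$.* We have $F(0)=D(0)+m^2\ge m^2$. For $|u|\le1$, convexity gives
$$F(u)\ge m^2-2mu=(m-u)^2-u^2\ge(2-u)^2-u^2=4(1-u)\ge(1-u)^2 .$$
The case $m<-2$ is symmetric. ∎

**Proof aggregation.** By Lemma A.1, the loss of each round is at most the increase of $V$. Summing over rounds gives $\|\hat y-y\|^2\le\Phi(y)+150\log W(K)$, and (2) concludes. ∎

## B Tightness of the bound (proof of Theorem 3.3)

For a nonempty bounded set $A\subset\mathbb R^T$, define
$$S(A)=\int\sup_{f\in A}\prod_{i=1}^Tq(y_i-f_i)\,dy .$$
This functional is monotone and subadditive under unions. If $K\subset[-1,1]^T$, then $W(K)=S(K)$.

Let $Z_1,\dots,Z_T$ be independent with density $q$, and put $\xi_i=\rho'(Z_i)/20$. The $\xi_i$ are independent, symmetric, and lie in $[-1/2,1/2]$. Convexity gives $\rho(Z_i)-\rho(Z_i-v)\le20\xi_iv$. Substituting $y=g+Z$, we obtain, for any $g\in\mathbb R^T$,
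$$S(A)\le\mathbb E\exp\Big(\frac2{15}\sup_{f\in A}\langle\xi,f-g\rangle\Big). \tag{5}$$

**First step: classes in the half cube.**

**Lemma B.1.** *Let $A\subset[-1/2,1/2]^T$ be nonempty. Suppose a strategy, which may choose the order, has regret at most $R>0$ against $A$ for all labels. Then $\log S(A)\le4R+2$.*

*Proof.* We run the strategy on label vectors with independent coordinates. Conditionally on the past, the label at the next chosen index then has its original distribution.

*Number of balls.* Let $r^2=8R$. Let $g^1,\dots,g^N$ be a maximal subset of $A$ with pairwise distances at least $r$. The balls of radius $r$ around these points cover $A$.

Let $\mathbb P_j$ be the product distribution on $\{-1,1\}^T$ with mean $g^j$. Taking expectations in the regret bound against $g^j$ gives $\mathbb E_j\|\hat y-g^j\|^2\le R$. The clipped predictions $a_i=[\hat y_i]_{1/2}$ therefore satisfy $\mathbb E_j\|a-g^j\|^2\le R$.

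Let $\mathbb Q$ be the distribution on $\{-1,1\}^T$ under which $y_{i_t}$ has conditional mean $a_{i_t}$ at every round. By the chain rule and the inequality $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\mathbb E_j\sum_i\frac{(g^j_i-a_i)^2}{1-a_i^2}\le\frac{4R}3 .$$
The events $E_j=\{\|a-g^j\|<r/2\}$ are disjoint, and Markov's inequality gives $\mathbb P_j(E_j)\ge1/2$. For some $j$ we have $\mathbb Q(E_j)\le1/N$. Data processing then gives $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\ge\frac12\log N-\log2$. Thus
$$\log N\le\frac{8R}3+2\log2 . \tag{6}$$

*Contribution of one ball.* Fix a center $g$, and let $A_g=\{f\in A:\|f-g\|\le r\}$. Run the strategy on $y=g+\xi\in[-1,1]^T$, and put $b=\hat y-g$.

For $f\in A_g$ and $v=f-g$, the regret bound reads $\|b-\xi\|^2\le\|v-\xi\|^2+R$. Since $\|v\|^2\le8R$, expanding the squares gives
$$2\langle\xi,v\rangle\le9R+M,\qquad M=\sum_{t=1}^T\big(2\xi_{i_t}b_{i_t}-b_{i_t}^2\big).$$
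Both $i_t$ and $b_{i_t}$ are determined by the past. By Hoeffding's lemma,
$$\mathbb E\big[e^{2\xi_{i_t}b_{i_t}/15}\mid\text{past}\big]\le e^{b_{i_t}^2/450}\le e^{b_{i_t}^2/15}.$$
Hence $\mathbb Ee^{M/15}\le1$, and (5) gives $S(A_g)\le e^{3R/5}$.

Summing over the balls and using (6), we find $\log S(A)\le(\frac83+\frac35)R+2\log2\le4R+2$. ∎

**Second step: dilations.**

**Lemma B.2.** *If $A$ is nonempty, compact and convex, and $\kappa\ge1$, then $\log S(\kappa A)\le\kappa\log S(A)$.*

*Proof.* The set $\{(f,\lambda):\lambda\ge0,\ f\in\lambda A\}$ is convex. So $(y,\lambda)\mapsto\min_{f\in\lambda A}\sum_i\rho(y_i-f_i)$ is convex. By Prékopa's theorem, $\lambda\mapsto\log S(\lambda A)$ is concave on $[0,\infty)$. It vanishes at 0, which proves the claim. ∎

Note that $0\le R^\star(K)\le T$. Fix $R>R^\star(K)$ and a strategy with regret at most $R$ against $K$.

If $K\subset[-1,1]^T$, then $K/2$ lies in both $K$ and the half cube. The two lemmas give
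$$\log W(K)\le2\log S(K/2)\le8R+4 . \tag{7}$$

**Third step: unbounded classes.** Let $\kappa=10^4$. For each integer $s\ge1$, the set $K_s=\{f\in K:P(f)\le s\}$ is compact and convex.

Given $f\in K_s$, put $h=f/\kappa\in K$ and $\bar h_i=[h_i]_{1/2}$. If $|h_i|>1/2$, then $|f_i|>12$, so $f_i^2\le4(|f_i|-6)^2$. Using also $|u|-\frac12\le u^2/2$, we get
$$\sum_{i:|h_i|>1/2}h_i^2\le\frac{4s}{\kappa^2},\qquad\|h-\bar h\|_1\le\frac{2s}{\kappa^2}.$$
For $y\in[-1,1]^T$, it follows that
$$\|y-h\|^2-\|y-\bar h\|^2=\|h\|^2-\|\bar h\|^2-2\langle y,h-\bar h\rangle\le\frac{8s}{\kappa^2}.$$

Let $\bar A_s$ be the set of all such vectors $\bar h$. It lies in the half cube, and our strategy has regret at most $R+8s/\kappa^2$ against it. Since $\log q$ is $\frac1{15}$-Lipschitz, Lemma B.1 gives
$$\log S(K_s/\kappa)\le\log S(\bar A_s)+\frac{2s}{15\kappa^2}\le4R+2+\frac{33s}{\kappa^2}.$$
By Lemma B.2 and $33/\kappa\le\eta/2$,
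$$\log S(K_s)\le\kappa(4R+2)+\eta s/2 .$$

Every $f\in K$ satisfies $s-1\le P(f)\le s$ for some integer $s\ge1$. Therefore
$$W(K)\le\sum_{s\ge1}e^{-\eta(s-1)}S(K_s)\le e^{\kappa(4R+2)}\sum_{s\ge1}e^{\eta-\eta s/2}.$$
The series converges, so for a universal constant $c$,
$$\log W(K)\le4\kappa R+c . \tag{8}$$

**Proof aggregation.** It remains to remove the additive constants. The Cartesian power $K^n\subset\mathbb R^{nT}$ satisfies Assumption 1, and $W(K^n)=W(K)^n$. Restarting the strategy on each block gives regret at most $nR$ against $K^n$.

Apply (8) to $K^n$, or (7) in the bounded case. Divide by $n$, let $n\to\infty$, and then let $R\downarrow R^\star(K)$. ∎

## C Implementation (proof of Theorem 3.4)

We work in real arithmetic and use the following sampler.

**Theorem (Applegate and Kannan [1]).** *Let $U$ be convex and $L$-Lipschitz for the sup norm on $[-D,D]^k$. A Metropolis walk on a grid samples from the density proportional to $e^{-U}$ on this cube, within total variation $\beta$, in $\mathrm{poly}(k,LD,1/\beta)$ steps. The walk accesses $U$ only through acceptance probabilities $\min\{1,e^{U(z)-U(z')}\}$.*

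Put $\beta=\varepsilon/(400T)$.

**First step: evaluating $\Phi$.** The inequality $J(y,f(y))\le J(y,0)$ implies $P(f(y))\le10\|f(y)\|_1$. Since $(|u|-6)_+^2\ge u^2-12|u|$, we get $\|f(y)\|^2\le22\|f(y)\|_1$. Hence $\|f(y)\|\le22\sqrt T$.

The function $J(y,\cdot)$ is convex with a 4-Lipschitz gradient. After $n$ steps from 0, projected gradient descent has objective error at most $2\|f(y)\|^2/n$ [4, Theorem 3.1]. So $O(T/\tau)$ oracle calls evaluate $\Phi(y)$ within $\tau$.

**Second step: sampling.** By (3), the density of $\mu_t$ is at most $e^{110\eta T}\le e^T$ times the probability density proportional to $e^{-\|z\|_1/15}$. Thus
$$\mu_t(\|z\|_\infty>D)\le Te^{T-D/15}=\beta\qquad\text{for }D=15\big(T+\log(T/\beta)\big).$$

Apply the sampler to $U(z)=\eta\Phi(y_I,0,z)$, which is $T$-Lipschitz for the sup norm. Let $n_0$ be its number of steps, and evaluate $\Phi$ within $\tau=\min\{\beta^2,\beta/(2n_0)\}$. Each acceptance probability changes by at most $2\tau$. The exact and approximate walks can therefore be coupled to agree with probability at least $1-\beta$. The output is within total variation $3\beta$ of $\mu_t$.

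**Third step: averaging.** Let $y=(y_I,0,z)$, and let $e$ be the coordinate vector of $i_t$. The first step of Appendix A gives
$$0\le\Phi(y+\beta e)-\Phi(y)-\beta\,\partial_{i_t}\Phi(y)\le\beta^2 .$$
By (4), the computed value of $(\Phi(y)-\Phi(y+\beta e))/(2\beta)$ is within $2\beta$ of $[f_{i_t}(y)]_5$.

Clip this value to $[-5,5]$. Its expectation is within $2\beta+10\cdot3\beta=32\beta$ of $m_t$. By Hoeffding's inequality, an average of $O(\beta^{-2}\log(2T/\delta))$ independent copies is within $100\beta=\varepsilon/(4T)$ of $m_t$ with probability at least $1-\delta/T$. Clipping to $[-1,1]$ does not increase the error. ∎

## D Random features (proof of Theorem 3.5)

We use symmetrization and contraction for Rademacher averages [5, Chapter 11], together with the following result.

**Theorem (Bousquet's inequality, [5, Theorem 12.5]).** *Let $\Gamma=\sup_v\sum_{t\le T}X_{t,v}$, where the index set is countable and the processes $(X_{t,v})_v$ are i.i.d., centered, and bounded above by 1. Let $\sigma^2=\sup_v\sum_t\mathbb EX_{t,v}^2$. For $\lambda\ge0$,*
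$$\log\mathbb Ee^{\lambda\Gamma}\le\lambda\,\mathbb E\Gamma+(2\,\mathbb E\Gamma+\sigma^2)(e^\lambda-1-\lambda).$$

**First step: reduction to an integral.** Let $\tilde y_t$ be the prediction Algorithm 1 would make from the same past labels if it knew the whole design $x$. The future features are independent of the first $t$ rounds, including $y_t$. Our prediction is therefore the conditional expectation of $\tilde y_t$ given those rounds. By Jensen's inequality, its expected loss is at most that of $\tilde y_t$.

Theorem 3.2, Lemma B.2 and Jensen's inequality now give
$$\mathbb ER_T\le150\,\mathbb E\log S(K(x))\le300\log\mathbb E\,S(K(x)/2). \tag{9}$$

Fix $R>R^\nu(\mathcal F)$ and a strategy with expected regret at most $R$. We will run it only on i.i.d. data, so we may make it deterministic by averaging its predictions. Put
$$\mathcal H=\mathcal F/2\subset\mathcal F,\qquad\|h\|_\nu^2=T\int h^2d\nu,\qquad r^2=8R.$$

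**Second step: number of balls.** Let $g^1,\dots,g^N\in\mathcal H$ have pairwise distances at least $r$ in $\|\cdot\|_\nu$. Under $\mathbb P_j$, draw each label in $\{-1,1\}$ with conditional mean $g^j(x_t)$.

Let $a_t(\cdot)$ be the strategy's prediction function at round $t$, clipped to $[-1/2,1/2]$, and let $\bar a=T^{-1}\sum_ta_t$. Convexity and the regret bound give
$$\mathbb E_j\|\bar a-g^j\|_\nu^2\le\mathbb E_j\sum_t\int(a_t-g^j)^2d\nu\le R .$$

Under $\mathbb Q$, draw $x_t\sim\nu$ and a label in $\{-1,1\}$ with conditional mean $a_t(x_t)$. As in Lemma B.1, $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le4R/3$. The events $\{\|\bar a-g^j\|_\nu<r/2\}$ are disjoint, and each has probability at least $1/2$ under the corresponding $\mathbb P_j$.

Hence (6) holds again. A maximal separated set is therefore finite, and $\mathcal H$ is covered by $N$ open balls of radius $r$, with $N$ satisfying (6).

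**Third step: contribution of one ball.** Fix a center $g$, and let $\mathcal V=\{h-g:h\in\mathcal H,\ \|h-g\|_\nu<r\}$. These functions are bounded by 1. With independent random signs $\epsilon_t$, put
$$G=\mathbb E\sup_{v\in\mathcal V}\sum_t\epsilon_tv(x_t).$$
Symmetrization and contraction give $\mathbb E\sup_{v\in\mathcal V}\sum_tv(x_t)^2\le r^2+4G$.

Use the labels $y_t=g(x_t)+\epsilon_t/2$. Every learner has expected total loss at least $T/4$. By convexity, each $g+v/8$ is a valid comparator. Thus
$$R\ge\mathbb E\sup_{v\in\mathcal V}\sum_t\Big(\frac{\epsilon_tv(x_t)}8-\frac{v(x_t)^2}{64}\Big)\ge\frac G8-\frac{8R+4G}{64},$$
which gives $G\le18R$.

Take $\xi$ as in Appendix B, independent of $x$, and set $\Gamma=\sup_{v\in\mathcal V}\sum_t\xi_tv(x_t)$. Contraction gives $\mathbb E\Gamma\le G/2\le9R$. Also $\sigma^2\le r^2/4=2R$.

By (5), this ball contributes at most $\mathbb Ee^{2\Gamma/15}$ to $\mathbb E\,S(K(x)/2)$. For $\lambda=2/15$ we have $e^\lambda-1-\lambda\le1/100$, so Bousquet's inequality yields
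$$\log\mathbb Ee^{2\Gamma/15}\le\frac{18R}{15}+\frac{20R}{100}=\frac{7R}5 .$$

**Proof aggregation.** Summing over the balls gives
$$\log\mathbb E\,S(K(x)/2)\le\Big(\frac83+\frac75\Big)R+2\log2\le5R+2 .$$
Insert this in (9) and let $R\downarrow R^\nu(\mathcal F)$.

For the implementation, average polynomially many independent completions of the design, and apply Theorem 3.4 to each. By Hoeffding's inequality, each prediction can be given expected absolute error at most $\varepsilon/(4T)$. This adds at most $\varepsilon$ to the expected regret. ∎
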